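# On the number of order constraints in formulations for the discrete ordered median problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three-index formulations of Labbé, Ponce and Puerto for the Discrete Ordered Median Problem sort the allocation costs of $n$ clients with about $n^3$ order constraints, or with $n-1$ aggregated ones. This paper asks how many inequalities the sorting needs. We allow any inequalities in the same variables that hold for all sorted allocations, and take the worst case over cost matrices. Excluding unsorted integer solutions takes exactly $n-1$ inequalities when $p\ge3$ facilities are opened. Making the sorting variables integer whenever the allocation is integer takes $\Theta(n^2)$ when $p=\Omega(n)$. Matching the bound of the order constraints at every fractional allocation takes $\Theta(n^3)$ for the $K$-centrum when $p$, $K$ and $n-K$ are $\Omega(n)$.

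We also give two formulations with only $n$ binary variables, for arbitrary nonnegative weights. One has $O(n^2)$ constraints. The other uses different variables, is at least as tight as the order constraints, and has $O(n^2\log n+nG)$ constraints for $G$ distinct positive costs. Finally, we prove that the classical three-index and two-index formulations have the same linear programming bound, which Labbé, Ponce and Puerto left open.

*Keywords:* Ordered median problem; MIP formulations; Aggregation of constraints

## 1. Introduction

The Discrete Ordered Median Problem (DOMP), introduced by Nickel [14], asks for $p$ facilities that minimize a weighted sum of the sorted allocation costs of $n$ clients. A formulation for general weights must therefore sort numbers that depend on the decision variables.

Boland et al. [3] do this with variables indexed by client, facility and position, and with $n-1$ inequalities. Labbé, Ponce and Puerto [9] replaced those inequalities by $n^2(n-1)$ *order constraints*, obtaining the tightest formulation in their comparison. Because this model is slow to solve, they also summed the order constraints into $n-1$ weak ones. Later work in these variables keeps both extremes and adds members of the large family on demand [5,12].

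To our knowledge, it has not been asked whether some other, smaller family could do the work of the order constraints. The answer depends on which of their three properties is to be kept. Table 1 gives the worst-case number of inequalities for each.

**Table 1.** Number of sorting inequalities in the three-index variables.

| Property | Family in [9] | Optimal size | Assumptions of the lower bound |
|---|---|---|---|
| Integer solutions are sorted | $n-1$ | $n-1$ | $p\ge3$ |
| Integer allocations force integer, sorted positions | $n^2(n-1)$ | $\Theta(n^2)$ | $p=\Omega(n)$ |
| The bound is kept at every fractional allocation | $n^2(n-1)$ | $\Theta(n^3)$ | $K$-centrum; $p,K,n-K=\Omega(n)$ |

The lower bounds cover all inequalities that hold for every sorted allocation, with arbitrary real coefficients. They are not limited to aggregations of the order constraints.

The quadratic upper bound comes from a new family of *rank constraints*, which yields a formulation whose only binary variables are the location variables. Binary sorting variables were already known to be avoidable for non-decreasing weights [16], and partial monotonicity is exploited in [11]. Here the weights need no such structure.

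The cubic lower bound is specific to the three-index variables. In [9], exploiting ties in the costs reduces the number of constraints but gives up the bound of the order constraints. We obtain the same reduction, up to a logarithmic factor, without losing that bound. We also settle the open question in [9, Section 5].

Counting the inequalities needed to define a set of binary points goes back to Jeroslow [7] and Chvátal and Hammer [4]. Our first lower bound is a hiding-set argument in the sense of Kaibel and Weltge [8]. The other two must deal with fractional points, and rely on exchanges between the solutions at which an inequality is tight.

Section 2 presents the known and the new formulations. Section 3 compares their bounds and proves the results in Table 1. Section 4 concludes.

## 2. The problem and some formulations

There are $n$ clients and $n$ sites, and serving client $i$ from site $j$ costs $C_{ij}\ge0$. Given weights $\lambda^1,\dots,\lambda^n\ge0$, DOMP opens $p$ sites and allocates each client to a cheapest open one. It minimizes the sum over $k$ of $\lambda^k$ times the $k$th smallest allocation cost. The *$K$-centrum* has its last $K$ weights equal to one and the others equal to zero.

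A *couple* is a pair $e=(i,j)$, also written $ij$. As in [9], couples are totally ordered by $\prec$: first by cost, then by client, then by site. All formulations use allocation variables $x_{ij}$ and location variables $y_j$ with

$$\sum_j x_{ij}=1\quad\forall i,\qquad 0\le x_{ij}\le y_j\le1\quad\forall i,j,\qquad \sum_jy_j=p. \tag{1}$$

Bounds on single variables are not counted as constraints.

### 2.1. Three-index formulations

The variable $x_e^k$ indicates that couple $e$ is used and occupies position $k$. For an array $X=(x_e^k)$, its *allocation* is $x_e=\sum_kx_e^k$ and its value is $z(X)=\sum_{k,e}\lambda^kC_ex_e^k$. Let $B$ be the polytope of pairs $(X,y)$ that satisfy (1) and

$$X\ge0,\qquad \sum_ex_e^k=1\quad k=1,\dots,n. \tag{2}$$

We call the integer points of $B$ *solutions*. A solution is *sorted* if its couples increase with their positions.

Each of the following formulations minimizes $z$ over the solutions that satisfy some further inequalities. Formulation $DOMP_1$ [3] uses

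$$\sum_eC_ex_e^{k-1}\le\sum_eC_ex_e^k\qquad k=2,\dots,n. \tag{3}$$

Formulation $DOMP_3$ [9] uses the order constraints

$$\sum_{f\succeq e}x_f^{k-1}+\sum_{f\preceq e}x_f^k\le1\qquad\forall e,\ k=2,\dots,n. \tag{4}$$

Formulation $DOMP_4$ [9] uses, for each $k$, the sum of (4) over all $e$. The integer points of both $DOMP_3$ and $DOMP_4$ are exactly the sorted solutions [9, Sections 2.3.1 and 2.4].

### 2.2. Two-index formulation

Let $c_{(1)}<\dots<c_{(G)}$ be the distinct positive costs and let $c_{(0)}=0$. Formulation $DOMP_2$ [9,10] has binary variables $u_{kh}$, for $1\le k\le n$ and $1\le h\le G$. It minimizes $\sum_{k,h}\lambda^k(c_{(h)}-c_{(h-1)})u_{kh}$ subject to (1) and

$$u_{kh}\ge u_{k,h+1},\qquad u_{k+1,h}\ge u_{kh},\qquad \sum_ku_{kh}=\sum_{e:\,C_e\ge c_{(h)}}x_e. \tag{5}$$

### 2.3. A new formulation with rank constraints

The weak order constraints keep one inequality per position. We keep one per couple, and call these the *rank constraints*:

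$$\sum_k(k-1)x_e^k\le\sum_{f\prec e}x_f\qquad\forall e. \tag{6}$$

They hold for every sorted solution. Indeed, if $e$ is in position $k$, then exactly $k-1$ used couples precede it, and if $e$ is unused, the left-hand side is zero.

We combine them with the closest assignment constraints of Wagner and Falkson [18],

$$y_j+\sum_{j':\,ij'\succ ij}x_{ij'}\le1\qquad\forall i,j. \tag{7}$$

For binary $y$, exactly one allocation satisfies (1) and (7): it sends each client to its first open site in the order $\prec$. Formulation $DOMP_R$ minimizes $z$ over $B$ subject to (3), (6) and (7), with only $y$ binary.

### 2.4. A new formulation for costs with ties

For $h=0,\dots,G$, let $E_h$ be the set of couples of cost $c_{(h)}$ and let $N_h=|E_h|$. Consider a network with nodes $(h,a)$, where $0\le h\le G+1$ and $0\le a\le n$. For $h\le G$ and $0\le d\le\min\{N_h,n-a\}$, an arc goes from $(h,a)$ to $(h+1,a+d)$. It stands for $a$ clients paying less than $c_{(h)}$ and $d$ clients paying exactly $c_{(h)}$, and it costs $c_{(h)}(\lambda^{a+1}+\dots+\lambda^{a+d})$.

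Let $w_{had}$ be a unit flow on these arcs from $(0,0)$ to $(G+1,n)$, and put

$$q_{hs}=\sum_a\sum_{d\ge s}w_{had}\qquad s=1,\dots,N_h.$$

The vector $q_h$ is non-increasing. Writing $\Pi(q_h)$ for the convex hull of its permutations, we require

$$(x_e)_{e\in E_h}\in\Pi(q_h)\qquad h=0,\dots,G. \tag{8}$$

Goemans' construction [6] makes (8) linear in $(x,w)$. Take a sorting network with $O(N_h\log N_h)$ comparators [1] and put a variable on each wire, with input $(x_e)_{e\in E_h}$ and output $q_h$. For a comparator with inputs $\alpha,\beta$, larger output $\alpha'$ and smaller output $\beta'$, impose

$$\alpha+\beta=\alpha'+\beta',\qquad\alpha'\ge\alpha,\qquad\alpha'\ge\beta.$$

Then $(\alpha,\beta)$ is a convex combination of $(\alpha',\beta')$ and $(\beta',\alpha')$, so every feasible input lies in $\Pi(q_h)$. Conversely, running the network shows that every permutation of $q_h$ is a feasible input, and the feasible inputs form a convex set.

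Formulation $DOMP_T$ minimizes the cost of the flow subject to (1), (7) and (8), again with only $y$ binary.

## 3. Theoretical results

We write $P_l$ for the linear relaxation of $DOMP_l$ and $z_l^{LP}$ for its optimal value.

### 3.1. Comparison of formulations

The first lemma is the known integrality of disaggregated precedence constraints in scheduling (see [13]), applied to a chain. The sequences in it may contain several couples of the same client.

**Lemma 1.** *An array $X$ satisfies (2) and (4) if and only if there is a random sequence $e_1\prec\dots\prec e_n$ with $x_e^k=\Pr(e_k=e)$ for all $e,k$.*

**Proof.** Every increasing sequence satisfies (2) and (4), which gives one direction. Conversely, by (2), inequality (4) reads $\sum_{f\preceq e}x_f^k\le\sum_{f\prec e}x_f^{k-1}$. Draw $\omega$ uniformly from $(0,1]$, and let $e_k$ be the first couple $e$ with $\sum_{f\preceq e}x_f^k\ge\omega$. Then $\Pr(e_k=e)=x_e^k$, and the inequality for $e=e_k$ gives $e_{k-1}\prec e_k$. □

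The *ordered cost* of a set $\{e_1\prec\dots\prec e_n\}$ is $\sum_k\lambda^kC_{e_k}$. Let $\varphi(x)$ be the least expected ordered cost of a random set of $n$ couples that contains each $e$ with probability $x_e$. By Lemma 1, $\varphi(x)$ is the minimum of $z$ over $P_3$ once a pair $(x,y)$ satisfying (1) is fixed.

The following equality was observed in all the experiments of [9] and left open there.

**Theorem 1.** *For every instance, $z_1^{LP}=z_2^{LP}$.*

**Proof.** The inequality $z_1^{LP}\le z_2^{LP}$ is in [9, Corollary 2]. For the converse we combine the northwest-corner rule, used in [15] for non-increasing weights, with the concave majorant from isotonic regression [2].

Let $(X,y)\in P_1$ and $t_k=\sum_eC_ex_e^k$. By (3), $t_1\le\dots\le t_n$. Put $\Lambda_k=\lambda^1+\dots+\lambda^k$, let $M$ be the least concave majorant of $\Lambda$ on $\{0,\dots,n\}$, and let $\mu^k=M_k-M_{k-1}$. The vector $\mu$ is non-increasing, and $M$ agrees with $\Lambda$ at $0$ and $n$. Summation by parts gives

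$$\sum_k(\lambda^k-\mu^k)t_k=\sum_{k<n}(M_k-\Lambda_k)(t_{k+1}-t_k)\ge0.$$

Lay intervals of lengths $x_e$ along $[0,n]$ in the order $\prec$. Let $\hat x_e^k$ be the length of the part of interval $e$ inside $[k-1,k]$, and let $\hat t_k=\sum_eC_e\hat x_e^k$. The first $k$ positions now hold the cheapest $k$ units of allocation. Hence $\sum_{l\le k}(t_l-\hat t_l)\ge0$, with equality for $k=n$, and

$$\sum_k\mu^k(t_k-\hat t_k)=\sum_{k<n}(\mu^k-\mu^{k+1})\sum_{l\le k}(t_l-\hat t_l)\ge0.$$

The numbers $\hat u_{kh}=\sum_{e:\,C_e\ge c_{(h)}}\hat x_e^k$ lie in $[0,1]$ and satisfy (5). The indices where $M=\Lambda$ divide the positions into consecutive blocks. On each block, $\mu$ is constant and equals the mean of $\lambda$. Replace each $\hat u_{kh}$ by its mean over the block of $k$. This preserves (5), and the resulting point of $P_2$ has value $\sum_k\mu^k\hat t_k\le z(X)$. □

Next we turn to the two new formulations.

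**Theorem 2.** *If $(X,y)\in B$ satisfies (6), and both $x$ and $y$ are integer, then it is a sorted solution. Consequently, $DOMP_R$ is a formulation of DOMP with $n$ binary variables and $O(n^2)$ constraints. Moreover, $z_R^{LP}\ge z_2^{LP}$.*

**Proof.** Let $e_1\prec\dots\prec e_n$ be the couples with $x_e=1$. The matrix $(x_{e_s}^k)$ is doubly stochastic, and (6) gives $\sum_kk\,x_{e_s}^k\le s$. If $e_1,\dots,e_{s-1}$ fill the first $s-1$ positions, this forces $x_{e_s}^s=1$. The first claim follows by induction. Constraints (7) then give the second claim, and (3) with Theorem 1 gives the last. □

**Theorem 3.** *For every $(x,y)$ satisfying (1), the least cost of a flow satisfying (8) is $\varphi(x)$. Consequently, $DOMP_T$ is a formulation of DOMP with $z_T^{LP}\ge z_3^{LP}$. It has $n$ binary variables, $O(n^2\log n+nG)$ constraints and $O(n^2(\log n+\min\{G,n\}))$ continuous variables.*

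**Proof.** A random set $S$ of $n$ couples defines a random path, whose increments are $d_h=|S\cap E_h|$. The cost of the path is the ordered cost of $S$. Suppose that $S$ has marginals $x$, and let $w$ be the expected path. Any $s$ coordinates of $(x_e)_{e\in E_h}$ sum to at most

$$\mathbb E\min\{s,d_h\}=q_{h1}+\dots+q_{hs},$$

with equality for $s=N_h$. By Rado's theorem [17], these conditions describe $\Pi(q_h)$, so (8) holds.

Conversely, let $w$ satisfy (8), and decompose it into a random path. For each $h$, (8) provides a random ordering $\sigma_h:E_h\to\{1,\dots,N_h\}$ with $\mathbb E\,q_{h,\sigma_h(e)}=x_e$. Draw these orderings independently of the path. If the path has increment $d_h$, put the first $d_h$ couples of $E_h$ in $S$. Then $|S|=n$ and $\Pr(e\in S)=x_e$, and the expected ordered cost of $S$ is the cost of $w$.

For integer $x$ the set $S$ is deterministic, so $\varphi(x)$ is the true objective value. The size estimates follow from $\sum_hN_h=n^2$. □

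### 3.2. On the number of sorting inequalities

**Definition 1.** A *sorting system* is a finite set of linear inequalities in $(X,y)$ that hold for every sorted solution. Let $Q$ be the set of points of $B$ that satisfy it. The system is

1. *complete* if every integer point of $Q$ is sorted;
2. *self-sorting* if every point of $Q$ with integer $x$ and $y$ is a sorted solution;
3. *strong for $\lambda$* if $z(X)\ge\varphi(x)$ for every $(X,y)\in Q$.

By Lemma 1, the order constraints have all three properties. The third says that the linear programming bound is at least that of $DOMP_3$, whatever side constraints on $(x,y)$ are added to both models. Asking only for the root bound would be trivial, since the single inequality $z(X)\ge z_3^{LP}$ attains it.

In the proofs below we open the sites $1,\dots,p$, so that $y$ is constant. Using an equation in (2) to absorb constants, we write each inequality as $g(X)\ge0$ with $g$ a linear form.

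**Theorem 4.** *For $3\le p\le n$, there is a cost matrix for which every complete system has at least $n-1$ inequalities.*

**Proof.** Let $(C_{i1},C_{i2},C_{i3})=(5i-3,\,5i,\,5i+3)$, with the other costs arbitrary. A vector $a\in\{1,2,3\}^n$ defines the solution with couple $(i,a_i)$ in position $i$. This solution is sorted unless $(a_k,a_{k+1})=(3,1)$ for some $k$.

For $k<n$, let $Z_k$ be the unsorted solution with $(a_k,a_{k+1})=(3,1)$ and all other entries equal to 2. Take $k\ne l$. The coordinatewise minimum of the two vectors contains no 3, and their maximum contains no 1. Hence $Z_k+Z_l$ is a sum of two sorted solutions, and no inequality of the system cuts off both $Z_k$ and $Z_l$. □

Thus $DOMP_4$ is an optimal aggregation when only the integer points matter. For the other two properties we use the following observation.

**Lemma 2.** *Let $\bar X$ be the average of a finite family of sorted solutions. Suppose that $\bar X+\varepsilon D\in B\setminus Q$ for all small $\varepsilon>0$. Then some inequality $g\ge0$ of the system is tight on the whole family and has $g(D)<0$.*

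**Proof.** The system is finite, so one inequality is violated for a sequence of values $\varepsilon\to0$. Hence $g(\bar X)\le0$. Since $g$ is nonnegative on the family, it vanishes there, and then $g(D)<0$. □

**Theorem 5.** *For $4\le p\le n$, there is a cost matrix for which every self-sorting system has at least $\lfloor p/4\rfloor^2/4$ inequalities.*

**Proof.** Let $r=\lfloor p/4\rfloor$ and $s=4r$. For $i,j\le s$, set

$$C_{ij}=\begin{cases}(j-1)s+i&\text{if $j$ is odd},\\ js+1-i&\text{if $j$ is even}.\end{cases}$$

These costs increase from one column to the next. Within a column, they increase with the client if the column is odd and decrease if it is even. For $i>s$, set $C_{i1}=s^2+i$ and keep couple $(i,1)$ in position $i$ throughout. The other costs are arbitrary. Every permutation $\pi$ of $\{1,\dots,s\}$ defines a sorted solution $[\pi]$, with couple $(\pi(k),k)$ in position $k\le s$.

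*Step 1: the test points.* For $b=1,\dots,2r$, call the positions $\{2b-1,2b\}$ *box $b$* and the clients $\{2b-1,2b\}$ *pair $b$*. For $1\le l\le r<t\le2r$, define $\pi_{lt}$ as follows.

- Box $l$ holds pair $t$ and box $t$ holds pair $l$, both in increasing order.
- Every other box $b$ holds pair $b$. The order is decreasing if $b<l$ or $r<b<t$, and increasing otherwise.

Obtain $Z_{lt}$ from $[\pi_{lt}]$ by interchanging the two couples in box $l$. The allocation does not change, so the only point of $Q$ on the segment between these two solutions is $[\pi_{lt}]$. By Lemma 2, some inequality has

$$g([\pi_{lt}])=0>g(Z_{lt}).$$

We say that it *serves* $(l,t)$. It suffices to show that no inequality serves more than four of the $r^2$ indices.

*Step 2: an exchange along a cycle.* Let $g$ serve $(l,t)$ and put $k=2l-1$. The solution $Z_{lt}$ has $(2t,k+1)$ in position $k$ and $(2t-1,k)$ in position $k+1$. Let $\sigma$ be the permutation that lists its first $s$ clients by position.

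Suppose that $g([\rho])=0$ and $\rho(k),\rho(k+1)<2t-1$. We claim that $k$ and $k+1$ lie in the same cycle of $\rho^{-1}\sigma$.

Otherwise, let $\Gamma$ be the cycle containing $k$. Since $\rho(\Gamma)=\sigma(\Gamma)$, exchanging the contents of the positions in $\Gamma$ between $Z_{lt}$ and $[\rho]$ gives two solutions. In positions $k$ and $k+1$ they hold, respectively,

$$(\rho(k),k)\prec(2t-1,k)\qquad\text{and}\qquad(2t,k+1)\prec(\rho(k+1),k+1).$$

Both relations hold because $k$ is odd. Every other position up to $s$ uses its own column, so both solutions are sorted. This gives $g(Z_{lt})+g([\rho])\ge0$, a contradiction.

*Step 3: reversing a box.* Let $\rho$ be as in Step 2, and suppose that it puts a pair in every box. Then $\rho^{-1}\sigma$ permutes the boxes. Let $b$ be a box in the orbit of box $l$. We claim that no $\rho'$ with $g([\rho'])=0$ holds, in box $b$, the same pair as $\rho$ in the opposite order.

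Suppose that one does, and exchange box $b$ between $\rho$ and $\rho'$. The two resulting sorted solutions have $g$-values that sum to zero. Hence $g([\rho^*])=0$, where $\rho^*$ is $\rho$ with box $b$ reversed.

Let the orbit have length $d$. Positions $k$ and $k+1$ share a cycle of $\rho^{-1}\sigma$ exactly when $(\rho^{-1}\sigma)^d$ interchanges them. Reversing one box of the orbit changes whether this happens. So either $\rho$ or $\rho^*$ contradicts Step 2.

*Step 4: counting.* Suppose that $g$ serves $(l_1,t_1)$, $(l,t)$ and $(l_2,t_2)$ with $l_1<l<l_2$. Then $\rho=\pi_{l_1t_1}$ and $\rho'=\pi_{l_2t_2}$ hold pair $l$ in box $l$, in opposite orders. As $2l<2t-1$, this contradicts Step 3 with $b=l$.

Suppose instead that $g$ serves $(l,t_1)$, $(l,t)$ and $(l,t_2)$ with $t_1<t<t_2$. Take $\rho=\pi_{lt_1}$ and $\rho'=\pi_{lt_2}$. The clients of $\rho$ in box $l$ are smaller than $2t-1$, and $\rho^{-1}\sigma$ maps box $l$ to box $t$. The two permutations hold pair $t$ in box $t$ in opposite orders, which contradicts Step 3 with $b=t$.

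Thus $g$ serves at most two values of $l$, and at most two values of $t$ for each of them. □

Our last theorem shows that the strength of the order constraints can require a cubic number of inequalities.

**Theorem 6.** *Let $C_{ij}=j$, and let $r\ge1$ be an integer with $K\ge r+1$, $n-K\ge5r+2$ and $p\ge5r+2$. Every system that is strong for the $K$-centrum has at least $r^3$ inequalities.*

**Proof.** Couples are ordered by site and then by client. Put $c=4r+1$, so that $c+r+1=5r+2$.

*Step 1: encoding words as solutions.* Split the clients, in increasing order of index, into:

- $n-K-4r-1$ *low* clients, of which there are at least $r+1$;
- $r+2$ *fillers* $d_{r+2}<\dots<d_1$;
- four groups $A_1<A_2<A_3<A_4$, each of $r$ *movable* clients;
- $K-r-1$ *top* clients.

Number the movable clients by $\nu(i)\in\{1,\dots,4r\}$. Let $X_0$ be the sorted solution that allocates movable client $i$ to site $\nu(i)$, the low clients and the fillers to site $c$, and the top clients to site $c+r+1$. In $X_0$, movable client $i$ is in position $\nu(i)$, and filler $d_s$ is in position $k_s=n-K+r+2-s$. Positions $k_1,\dots,k_{r+1}$ have weight one. Position $k_{r+2}$ and all positions $\nu(i)$ have weight zero.

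Call a couple $(i,j)$ *high* if $i$ is movable and $c<j\le c+r+1$. For such a couple, let $\xi(s,ij)$ be the array with four nonzero entries that describes the following two changes:

- in position $k_s$, replace $(d_s,c)$ by $(i,j)$;
- in position $\nu(i)$, replace $(i,\nu(i))$ by $(d_s,\nu(i))$.

For a word $W=e_1\cdots e_m$ of high couples with $m\le r+2$, define

$$[W]=X_0+\sum_{s=1}^m\xi(s,e_s).$$

This array has total one for each client and for each position, and

$$z([W])=z(X_0)+\sum_{s\le\min\{m,r+1\}}(C_{e_s}-c). \tag{9}$$

Call $W$ *proper* if its letters are strictly decreasing and belong to distinct clients. In that case $[W]$ is a sorted solution.

*Step 2: the test points.* Consider the $r^3$ triples $(\theta,h,i)$ with $0\le\theta<r$, $1\le h\le r$ and $i\in A_3$. Let $a_1\succ\dots\succ a_r$ be the couples of $A_4$ at site $c+r+1$, and let $U_\theta=a_1\cdots a_\theta$, with $U_0$ empty. At site $c+h$, let

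- $e$ be the couple of client $i$;
- $b_h$ be the couple of the $h$th client of $A_2$;
- $V$ be the decreasing word formed by the couples of the first $r-1-\theta$ clients of $A_1$.

The *family* of the triple consists of the proper words

$$U_0,\ U_1,\ \dots,\ U_\theta,\quad U_\theta b_h,\quad U_\theta b_hV,\quad U_\theta e\,b_hV.$$

The last word has length $r+1$ and contains every letter of the others. Let $\bar X$ be the average of the corresponding solutions, and let

$$D=[U_\theta e\,e\,b_hV]+[U_\theta b_hV]-2[U_\theta e\,b_hV].$$

The only negative entry of $[U_\theta e\,e\,b_hV]$ is that of couple $(i,\nu(i))$ in position $\nu(i)$, and this entry is positive in $[U_0]=X_0$. So every negative entry of $D$ lies in the support of $\bar X$. Therefore $Y=\bar X+\varepsilon D$ belongs to $B$ for small $\varepsilon>0$.

*Step 3: the point $Y$ must be cut off.* The last letter of $U_\theta e\,e\,b_hV$ has cost $c+h$ and falls in a position of weight zero. By (9), this word has the same value as $U_\theta e\,b_hV$, while $U_\theta b_hV$ has value smaller by $h$. Hence $z(Y)=z(\bar X)-\varepsilon h$.

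The direction $D$ does not change the allocation of any high couple, low client or top client. Consider a random set of $n$ couples whose marginals are the allocation of $Y$. With probability one it contains the couples of the low and top clients in $X_0$, and at most $r+1$ high couples.

If it contains $m$ high couples, select them together with all top couples and $r+1-m$ low couples. These are $K$ couples, so their total cost is a lower bound on the ordered cost of the set. Taking expectations and using (9), the expected ordered cost is at least

$$z(X_0)+\sum_{f\text{ high}}(C_f-c)\,\bar x_f=z(\bar X)>z(Y).$$

Since the system is strong, $Y\notin Q$. By Lemma 2, some inequality is tight on the family and has $g(D)<0$, that is,

$$g([U_\theta e\,e\,b_hV])<0. \tag{10}$$

*Step 4: different triples need different inequalities.* Suppose that the same $g$ is tight on the family of a lexicographically larger triple $(\theta',h',i')$. That family contains a word $U_\theta fW$, where

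- $f=a_{\theta+1}$ and $W$ is empty, if $\theta'>\theta$;
- $f=b_{h'}$ and $W$ is empty, if $\theta'=\theta$ and $h'>h$;
- $f=(i',c+h)$ and $W=b_hV$, if $\theta'=\theta$, $h'=h$ and $i'>i$.

Exchanging the letters in place $\theta+1$ gives

$$[U_\theta e\,e\,b_hV]+[U_\theta fW]=[U_\theta f\,e\,b_hV]+[U_\theta eW].$$

In each case $f\succ e$, and the client of $f$ does not occur in $U_\theta e\,b_hV$. Both words on the right are therefore proper, so $g$ is nonnegative on the right-hand side. Since $g([U_\theta fW])=0$, this contradicts (10). □

Theorems 4–6 are matched, exactly or in order of growth, by the weak order constraints, the rank constraints and the order constraints, respectively.

**Corollary 1.** *Fix $\gamma>0$. In the worst case over $n\times n$ cost matrices:*

1. *a smallest complete system has $n-1$ inequalities, if $p\ge3$;*
2. *a smallest self-sorting system has $\Theta(n^2)$ inequalities, if $p\ge\gamma n$;*
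3. *a smallest system strong for the $K$-centrum has $\Theta(n^3)$ inequalities, if $p,K,n-K\ge\gamma n$.*

**Remark 1.** Part 3 needs some assumption on $K$. For $K=1$, consider the $n^2$ inequalities

$$\sum_{j':\,C_{ij'}\ge C_{ij}}x_{ij'}\le\sum_{e:\,C_e\ge C_{ij}}x_e^n\qquad\forall i,j,$$

which hold for all sorted solutions. Draw the couple of each client $i$ from the distribution $(x_{ij})_j$, ordered by cost, using one common uniform quantile. The largest cost is at least $\tau$ with probability $\max_i\sum_{j:\,C_{ij}\ge\tau}x_{ij}$, and the inequalities bound this by $\sum_{e:\,C_e\ge\tau}x_e^n$. Integrating over $\tau$ gives $\varphi(x)\le z(X)$, so this system is strong for the center objective.

**Remark 2.** Definition 1 requires validity for all sorted allocations, closest or not, as in [9]. If sites may outnumber clients, the three lower bounds also hold for inequalities that are valid only for closest allocations. Replace each of the $p$ open sites by $n$ copies, and open $n$ of the $np$ copies. Let copy $(i,j)$ cost $C_{ij}$ for client $i$ and more than every original cost for the other clients. Setting $y_{(i,j)}=x_{ij}$ turns every solution used above into a closest allocation. This substitution is linear, so the proofs are unchanged.

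## 4. Concluding remarks

Under the assumptions of Corollary 1, the three properties of the order constraints require linearly, quadratically and cubically many inequalities. The weak order constraints of [9] are optimal for the first. For the second, the rank constraints save a factor $n-1$ over the order constraints. For the third, only a constant factor can be saved in the three-index variables. A change of variables does help: on the matrix of Theorem 6, $DOMP_T$ has $O(n^2\log n)$ constraints.

We have made no computational study, and fewer constraints need not mean shorter solution times. Our quadratic and cubic lower bounds are not shown to be tight when $p=o(n)$. Theorem 6 also uses tied costs and asks for the exact bound. It remains open how many three-index inequalities are needed when all costs are distinct, or when a factor $1-\varepsilon$ in the bound is acceptable.
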